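# A Short Proof of the Supermodularity Threshold for the Utopian Gap

Claude

*Autonomous unpublished manuscript*

## Abstract

When only some coalition values of a superadditive game are known, the players' most optimistic Shapley payoffs can add up to more than there is to share. Úradník, Sychrovský, Černý and Černý call this excess the *utopian gap*. They prove that, as a function of the revealed coalitions, it is supermodular for at most four players, and they give a criterion for failure with six or more. We replace their two case analyses by two observations. (i) With at most four players, each bound on a coalition value is a maximum or minimum of fixed numbers indexed by the known coalitions. (ii) With more players, revealing every coalition not contained in a chosen set of four leaves a single term in the supermodularity inequality. The second observation also removes the binomial condition from the criterion and extends it to five players. All proofs start from the definitions.

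## 1 Introduction

A cooperative game on $n$ players has $2^n$ values, and in applications such as feature attribution or team evaluation each one is costly to measure. A principal with a limited budget must decide which to obtain. Úradník et al. [6] propose that she minimize the *utopian gap*, the amount by which the players' best-case Shapley payoffs together exceed the value of the grand coalition.

Greedy selection is the natural way to do so. It achieves a $(1-1/e)$ fraction of the best possible reduction if revelations have diminishing returns, that is, if the gap is supermodular [3]. The main theoretical result of [6], Propositions 3.9 and 3.10 there, describes when this happens. The gap is always supermodular for $n\le4$. For $n\ge6$ it is not supermodular if three pairs forming a path have ordered surpluses that satisfy a certain binomial inequality. This note gives a short proof of a stronger statement.

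### 1.1 Organization and Contributions

Section 2 introduces incomplete games and their lower and upper bounds. Section 3 first writes the gap as a weighted sum of the differences between these bounds. Both steps are known (Theorem 2.5 and Proposition 3.4 in [6]), and we prove them so that nothing is left to a citation.

Our contribution is the proof of Theorem 3.3. For small games, [6] uses three lemmata, a separate argument for $n=3$, and four cases for $n=4$. Section 3.1 replaces these with one formula for each bound. For large games, [6] evaluates five types of coalitions, counts the exponentially many contributing terms, and estimates their weights. In Section 3.2 only one coalition contributes, so there is nothing to count or estimate.

### 1.2 Related Work

The lower and upper games, and the extensions attaining them, are due to Masuya and Inuiguchi [2]. The gap and its weighted-sum formula come from [6]. We also take two ideas from that paper: testing supermodularity one coalition at a time, and revealing the pairs $ij$ and $kl$ after $jk$. The submodularity of a maximum of fixed weights is classical and familiar from facility location [3]. What we add is the representation of both bounds in that form, and the choice of revealed coalitions that isolates one term.

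The study of value querying is continued in Úradník's thesis [5] and, for subadditive functions, by Černý et al. [1]. We know of no proof simpler than the one in [6, Appendix H], which is our point of comparison, although we have not examined those two later works in full.

## 2 Preliminaries

A *game* on $N=\{1,\dots,n\}$ is a function $v\colon2^N\to\mathbb R$ with $v(\emptyset)=0$. It is *superadditive* if $v(A)+v(B)\le v(A\cup B)$ for all disjoint $A,B$. We abbreviate $\{i,j\}$ to $ij$ and put $\alpha_T=\binom n{|T|}^{-1}$. With the terms of each coalition collected, the *Shapley value* [4] is

$$
\phi_i(v)=\sum_{T\ni i}\frac{\alpha_T}{|T|}\,v(T)-\sum_{T\not\ni i}\frac{\alpha_T}{n-|T|}\,v(T). \tag{1}
$$

The family $\mathcal K_0$ consists of $\emptyset$, $N$ and the singletons, whose values are always known. After a family $\mathcal K\subseteq2^N\setminus\mathcal K_0$ is revealed, the *known* coalitions are those in $\hat{\mathcal K}=\mathcal K\cup\mathcal K_0$.

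**Definition 2.1.** An *extension* is a superadditive game that agrees with $v$ on $\hat{\mathcal K}$. The *lower* and *upper games* are

$$
\underline v_{\mathcal K}(T)=\max_{\mathcal P}\sum_{A\in\mathcal P}v(A),
\qquad
\overline v_{\mathcal K}(T)=\min_{R\in\hat{\mathcal K},\;R\supseteq T}\bigl(v(R)-\underline v_{\mathcal K}(R\setminus T)\bigr),
$$

where $\mathcal P$ runs over the partitions of $T$ into known coalitions. The *utopian game* $v_i$ of player $i$ equals $\overline v_{\mathcal K}$ on coalitions containing $i$ and $\underline v_{\mathcal K}$ on the others.

We drop the subscript $\mathcal K$ when it is clear. Throughout, $v$ is superadditive, which is exactly the condition for an extension to exist for every $\mathcal K$. If only extendable partial data are given, let $v$ be any extension of them.

**Theorem 2.2** (Masuya and Inuiguchi [2]). *Every extension $w$ satisfies $\underline v\le w\le\overline v$, and every $v_i$ is an extension. In particular, both bounds are attained at each coalition.*

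*Proof.* Superadditivity gives $w\ge\underline v$. For known $R\supseteq T$ it then gives
$$w(T)\le w(R)-w(R\setminus T)\le v(R)-\underline v(R\setminus T),$$
so $w\le\overline v$. If $T$ is known, the trivial partition and the choice $R=T$ show that $\overline v(T)\le v(T)\le\underline v(T)$. All three are therefore equal, and $v_i(T)=v(T)$.

Let $A,B$ be disjoint. Joining partitions gives $\underline v(A)+\underline v(B)\le\underline v(A\cup B)$, so $\underline v$ is superadditive. Hence, if $R$ attains the minimum defining $\overline v(A\cup B)$, then

$$
\overline v(A)+\underline v(B)\le v(R)-\underline v(R\setminus A)+\underline v(B)\le v(R)-\underline v\bigl(R\setminus(A\cup B)\bigr)=\overline v(A\cup B).
$$

Since $i$ lies in at most one of $A,B$, these two inequalities show that $v_i$ is superadditive. ∎

## 3 The Utopian Gap and Its Supermodularity

**Definition 3.1** ([6]). The *utopian gap* is
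$$\mathcal G(\mathcal K)=\sum_{i\in N}\max_w\phi_i(w)-v(N),$$
where $w$ runs over the extensions.

**Proposition 3.2** ([6]). *We have*

$$
\mathcal G(\mathcal K)=\sum_{T\notin\mathcal K_0}\alpha_T\bigl(\overline v_{\mathcal K}(T)-\underline v_{\mathcal K}(T)\bigr). \tag{2}
$$

*Proof.* By Theorem 2.2 and the signs in (1), the extension $v_i$ maximizes $\phi_i$. Summing (1) over the players gives
$$\sum_i\phi_i(v_i)=\sum_{T\ne\emptyset}\alpha_T\overline v(T)-\sum_{T\ne N}\alpha_T\underline v(T).$$
The grand coalition contributes $v(N)$, and the other members of $\mathcal K_0$ contribute zero. ∎

The gap is *supermodular* if

$$
\mathcal G(\mathcal K\cup\{S,Z\})-\mathcal G(\mathcal K\cup\{S\})-\mathcal G(\mathcal K\cup\{Z\})+\mathcal G(\mathcal K)\ge0 \tag{3}
$$

for all $\mathcal K$ and all distinct $S,Z\notin\hat{\mathcal K}$. A function is *submodular* if its negative is supermodular. Write $\tilde v(T)=v(T)-\sum_{i\in T}v(\{i\})$ for the *surplus* of $T$, which is non-negative by superadditivity.

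**Theorem 3.3.** *Let $v$ be a superadditive game on $n$ players.*

1. *If $n\le4$, the gap is supermodular.*
2. *If $n\ge5$, the gap is not supermodular whenever there are distinct players $i,j,k,l$ such that $a=\tilde v(ij)$, $b=\tilde v(jk)$ and $c=\tilde v(kl)$ are positive and $b<a+c$.*

Replacing $v$ by $\tilde v$ preserves superadditivity and subtracts $\sum_{i\in T}v(\{i\})$ from both bounds at $T$. It therefore leaves (2) unchanged. In both parts of the proof we assume $v=\tilde v$, so that singletons have value zero.

### 3.1 At Most Four Players

*Proof of Theorem 3.3(1).* A coalition $T\ne N$ has at most three players, so a partition of $T$ has at most one block that is not a singleton. Thus

$$
\underline v_{\mathcal K}(T)=\max\{v(A):A\in\hat{\mathcal K},\ A\subseteq T\}. \tag{4}
$$

Now fix $T\notin\mathcal K_0$. In the definition of $\overline v_{\mathcal K}(T)$, a superset $R\ne N$ has $|R\setminus T|\le1$ and so contributes $v(R)$. For $R=N$, apply (4) to $N\setminus T$. This gives

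$$
-\overline v_{\mathcal K}(T)=\max\Bigl(\{-v(A):A\in\hat{\mathcal K},\ T\subseteq A\ne N\}\cup\{v(A)-v(N):A\in\hat{\mathcal K},\ A\cap T=\emptyset\}\Bigr). \tag{5}
$$

Both (4) and (5) have the form $f(\mathcal K)=\max_{A\in\hat{\mathcal K}}c_A$, with weights $c_A$ independent of $\mathcal K$. Here $c_\emptyset$ is finite, and ineligible coalitions get weight $-\infty$. Revealing $S$ raises $f$ by $\max\{0,c_S-f(\mathcal K)\}$, which cannot increase as $\mathcal K$ grows. So $f$ is submodular. By (2), $-\mathcal G$ is a non-negative combination of such functions. ∎

### 3.2 Five or More Players

*Proof of Theorem 3.3(2).* Put $Q=\{i,j,k,l\}$, which differs from $N$. Reveal $jk$ and **every coalition not contained in $Q$**. For $x,y\in\{0,1\}$, reveal in addition $ij$ if $x=1$ and $kl$ if $y=1$.

With $S=ij$ and $Z=kl$, the left side of (3) is $D\mathcal G$, where
$$Df=f_{11}-f_{10}-f_{01}+f_{00}$$
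and the subscripts give $x,y$. The operator $D$ annihilates any quantity that depends on at most one of $x,y$. Coalitions not contained in $Q$ are known and contribute zero to (2), so consider $T\subseteq Q$.

The upper bound at $T$ depends only on whether $T$ itself is known. Indeed, if $T$ is unknown, its known supersets $R$ are exactly those not contained in $Q$. Each $R\setminus T$ is then also known, so
$$\overline v(T)=\min_{R\supseteq T,\ R\not\subseteq Q}\bigl(v(R)-v(R\setminus T)\bigr).$$
Hence $D\overline v(T)=0$.

The lower bound at $T$ can depend on both $x$ and $y$ only if $T$ contains both $ij$ and $kl$, that is, if $T=Q$. Since $jk$ meets both of these pairs, $\underline v(Q)=\max\{b,\,xa+yc\}$. Using $b<a+c$, we get

$$
\begin{aligned}
D\underline v(Q)&=a+c-\max\{a,b\}-\max\{b,c\}+b\\
&=\min\{a,b\}+\min\{b,c\}-b\\
&=\min\{a,\,b,\,c,\,a+c-b\}>0.
\end{aligned}
$$

Therefore $D\mathcal G=-\alpha_Q\,D\underline v(Q)<0$, which violates (3). ∎

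### 3.3 Consequences

We first recover the original criterion. As in the proof in [6], its four players are distinct.

**Corollary 3.4** ([6, Proposition 3.10]). *Let $n\ge6$. Suppose that $\tilde v(ij)\le\tilde v(jk)\le\tilde v(kl)$ and*

$$
\tilde v(kl)<\left[\binom n2\binom n{\lfloor n/2\rfloor}^{-1}\bigl(2^{n-3}-n+2\bigr)-1\right]\tilde v(ij).
$$

*Then the gap is not supermodular.*

*Proof.* Surpluses are non-negative, so the strict inequality rules out $\tilde v(ij)=0$. Thus $0<a\le b\le c<a+c$, and Theorem 3.3(2) applies. ∎

The binomial factor played no role. Without it, the threshold becomes exact for a large class of games.

**Corollary 3.5.** *If every pair has positive surplus, as in any strictly superadditive game, then the gap is supermodular if and only if $n\le4$.*

*Proof.* For $n\le4$, use Theorem 3.3(1). For $n\ge5$, let $jk$ be a pair of least surplus and let $i,l$ be any two other players. Then $0<b\le\min\{a,c\}<a+c$. ∎

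The five-player counterexamples of [6], given there class by class, can now be replaced by a single game.

**Observation.** *For every $n\ge5$, the game $v(T)=\binom{|T|}2$ has a gap that is not supermodular.*

This game is symmetric, and it is the graph game of the complete graph with unit weights. As the sum of the unanimity games of all pairs, it is also totally monotonic and convex. Appendix A works out the case $n=5$.

## 4 Conclusion

The threshold has a simple cause. Five is the least number of players for which a proper coalition contains two disjoint pairs. Below five, each bound is determined by the single best known coalition, so revelations have diminishing returns. From five on, two disjoint pairs can together displace a third in an optimal partition.

Both proofs use only the positivity of the weights $\alpha_T$. Taking unit weights and negating the game gives the same results for the $\ell_1$-divergence of [1] on the class of all subadditive functions.

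**Future Work.** Some hypothesis is needed in Theorem 3.3(2), since the gap of an additive game is identically zero. We do not classify the games with $n\ge5$ whose gap is supermodular. By Corollary 3.5, each of them has a pair of zero surplus.

## References

[1] M. Černý, D. Sychrovský, F. Úradník and J. Černý. Active value querying to minimize additive error in subadditive set function learning. arXiv:2602.23529, 2026.

[2] S. Masuya and M. Inuiguchi. A fundamental study for partially defined cooperative games. *Fuzzy Optimization and Decision Making* 15, 2016. doi:10.1007/s10700-015-9229-1.

[3] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher. An analysis of approximations for maximizing submodular set functions—I. *Mathematical Programming* 14:265–294, 1978.

[4] L. S. Shapley. A value for $n$-person games. In *Contributions to the Theory of Games II*, 307–317. Princeton University Press, 1953.

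[5] F. Úradník. *Balancing Space Complexity and Ambiguity in Superadditive Set Functions*. Bachelor thesis, Charles University, 2024.

[6] F. Úradník, D. Sychrovský, J. Černý and M. Černý. Reducing optimism bias in incomplete cooperative games. In *Proc. AAMAS 2024*. arXiv:2402.01930.

## A Example: Five Players

This example illustrates Section 3.2 and is not needed for the proofs. Take $n=5$, $v(T)=\binom{|T|}2$ and $(i,j,k,l)=(1,2,3,4)$. The unknown coalitions have the following bounds.

| Coalition | $\alpha_T$ | $\underline v$ | $\overline v$ |
|---|---|---|---|
| each of the $5-x-y$ unknown pairs | $1/10$ | $0$ | $3$ |
| $\{1,2,3\}$ and $\{2,3,4\}$ | $1/10$ | $1$ | $6$ |
| $\{1,2,4\}$ | $1/10$ | $x$ | $6$ |
| $\{1,3,4\}$ | $1/10$ | $y$ | $6$ |
| $\{1,2,3,4\}$ | $1/5$ | $\max\{1,x+y\}$ | $10$ |

By (2), $\mathcal G_{00}=5.5$, $\mathcal G_{10}=\mathcal G_{01}=5.1$ and $\mathcal G_{11}=4.5$. The first revealed pair lowers the gap by $0.4$ and the second by $0.6$. Thus $D\mathcal G=-1/5$, in agreement with Section 3.2.
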